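# The price of ignorance in entanglement distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $n$ copies of an unknown bipartite state can be turned into $n$ copies of a *known* state by local operations, classical communication and $O(\sqrt n)$ ebits. The known state may be chosen freely from a confidence region of diameter $O(1/\sqrt n)$. The constants depend on the dimension, the error, and a lower bound on the nonzero eigenvalues. We use this to compare universal distillation with the best state-aware protocol at finite blocklength. Fix the dimension and an error $\varepsilon\in(0,1)$, and give a universal protocol $n+m_n$ copies. Require that on every state it announce, with probability tending to one, at least as many ebits as any state-aware protocol obtains from $n$ copies at error $\varepsilon$, and that its average error be at most $\varepsilon+o(1)$. This is possible if and only if $m_n/\sqrt n\to\infty$.

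***Introduction.***—How much is it worth to Alice and Bob to know the state they share? Tirone, Mele, Giovannetti and Lami [1], and independently Takagi *et al.* [2], proved that it is worth nothing in rate. One sequence of protocols based on local operations and classical communication (LOCC) attains the distillable entanglement $E_d$ of every state. Universal schemes are also known for pure states [3] and at the rate of the coherent information [4]. Larger classes of operations are treated in Refs. [5,6].

A statement about rates leaves the cost of ignorance undetermined within $o(n)$. The construction of Ref. [1] repeats a fixed protocol on short blocks and then hashes. Parties who know the state may instead use a protocol tailored to all $n$ copies. Their optimal yield has no known formula, and their protocol may rely on a description of the state to accuracy $1/\sqrt n$. Measuring and discarding a sublinear number of copies cannot provide that accuracy.

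We avoid this difficulty by adjusting the state to fit its description. Alice and Bob locate the unknown state to accuracy $O(1/\sqrt n)$ by a gentle measurement. They pick a state $\sigma$ consistent with the outcome, and steer all their copies to $\sigma^{\otimes n}$. This consumes $O(\sqrt n)$ ebits, which a distillable state supplies from $O(\sqrt n)$ further copies. Any protocol designed for $\sigma$ can then be run unchanged.

If they pick the most valuable $\sigma$ in the confidence region, they do at least as well as parties who knew the true state. We also prove that, for the two guarantees used in Ref. [1], the order $\sqrt n$ cannot be lowered. Throughout, the dimension is fixed and the copies are independent and identical.

Conversion between two nearby *known* states was studied by Vidal [7] and by Schmitt and Sutter [8], who used it to prove continuity of $E_d$. We need a single map that works for a whole neighbourhood of inputs. The new ingredient is a feedback rule that contracts such a neighbourhood onto its centre.

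***Preliminaries.***—States act on $\mathbb C^d\otimes\mathbb C^d$, with $d\ge2$. We write $\Phi$ for an ebit, $h$ for the binary entropy, and $\log$ for the base-two logarithm. Let $\mathcal S_\gamma$ be the compact set of states whose nonzero eigenvalues are all at least $\gamma>0$. Every state, of any rank, lies in some $\mathcal S_\gamma$. The symbol $\mathrm{poly}(x)$ denotes a bound $Cx^c$, with $c$ absolute and $C$ depending only on $d$ and $\gamma$.

Our benchmark is the optimal state-aware yield
$$
D_n^\varepsilon(\rho):=\max\Big\{L:\ \tfrac12\big\|\Lambda(\rho^{\otimes n})-\Phi^{\otimes L}\big\|_1\le\varepsilon\ \text{ for some LOCC map }\Lambda\Big\}.
$$
For $\varepsilon\in(0,1)$ it is at most $n\log d-\log(1-\varepsilon)$, since LOCC cannot increase the Schmidt rank.

As in Ref. [1], a universal protocol announces a random number $L$ and outputs a state $\omega_L$ of $L$ qubit pairs. It has to control both its average error and the probability that $L$ is too small. We define its *slack* at $\rho$, relative to $D_n^\varepsilon$, as
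$$
\max\Big\{\ \mathbb E\,\tfrac12\big\|\omega_L-\Phi^{\otimes L}\big\|_1-\varepsilon,\quad \Pr\big[L<D_n^\varepsilon(\rho)\big]\ \Big\}.
$$
We ask how many copies beyond $n$ make the slack small. This parallels the statistical notion of deficiency [9].

We use three known facts.

* **(F1)** The set $\mathcal U$ of states with $E_d=0$ is closed. On any nonempty compact set of distillable states, one sequence of LOCC maps distills at a positive rate with uniformly vanishing error [1, Lemma 2 and Theorem 4].
* **(F2)** LOCC tomography reaches any prescribed accuracy and confidence with a number of copies independent of the state [1, Theorem 1].
* **(F3)** A state of $L$ qubit pairs whose overlap with $\Phi^{\otimes L}$ exceeds $2^{-L}$ is distillable. The isotropic state with overlap $2^{-L}$ is separable [10].

***From unknown to known states.***—Our achievability results rest on the following lemma.

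**Lemma 1 (Local contraction).** *Let $\sigma\in\mathcal S_\gamma$, $R\ge1$, $\eta\in(0,1)$ and $n\ge1$. There is a map $\Lambda$, implemented by LOCC and $\mathrm{poly}(R/\eta)\sqrt n$ ebits, such that*
$$
\tfrac12\big\|\Lambda(\rho^{\otimes n})-\sigma^{\otimes n}\big\|_1\le\eta
$$
*for all $\rho\in\mathcal S_\gamma$ with $\|\rho-\sigma\|_1\le R/\sqrt n$.*

For large $R$ the inputs can be almost perfectly distinguishable, and $\Lambda$ has to erase the difference between them. It first finds and replaces the few copies outside the support of $\sigma$, by distributed quantum search [11,12]. It then repeats a feedback step. The parties measure a collective observable weakly, using the gates of Cirac, Dür, Kraus and Lewenstein [13], and replace a small random set of copies by a state that depends on the outcome. The replacement is tuned so that the squeezing, the back-action and the feedback noise cancel. To leading order the output is again a tensor power, closer to $\sigma^{\otimes n}$.

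This step is modelled on measurement-based feedback [14] and on the Gaussian picture of local asymptotic normality [15], although the proof uses neither theory. Adding a gentle estimate, in the spirit of Ref. [16], gives our central result.

**Theorem 2 (Making the state known).** *Let $\mathcal X\subseteq\mathcal S_\gamma$ be nonempty, $\eta\in(0,1)$ and $n\ge1$. There is a two-stage LOCC protocol, using $\mathrm{poly}(1/\eta)\sqrt n$ ebits, that acts as follows on $\rho^{\otimes n}$ for every $\rho\in\mathcal X$.*

1. *The first stage announces a nonempty set $\mathcal C\subseteq\mathcal X$ of trace-norm diameter at most $\mathrm{poly}(1/\eta)/\sqrt n$. It contains $\rho$ with probability at least $1-\eta$.*
2. *The parties select $\sigma\in\mathcal C$ by any rule. The second stage then produces a state $\omega$ with $\mathbb E\,\frac12\|\omega-\sigma^{\otimes n}\|_1\le\eta$, where the expectation is over the first-stage outcome.*

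***Universal distillation at finite blocklength.***—Distillable states can pay for the ebits themselves.

**Theorem 3 (Families of distillable states).** *Let $\mathcal X\subseteq\mathcal S_\gamma$ be a nonempty compact set of distillable states, and let $\eta\in(0,1)$. There are $C$ and $n_0$, depending only on $\mathcal X$ and $\eta$, with the following property. For all $n\ge n_0$ and $\varepsilon\in(0,1)$, LOCC on $n+\lceil C\sqrt n\rceil$ copies of an unknown $\rho\in\mathcal X$, with no further entanglement, achieves each of the following:*

1. *the two guarantees of Theorem 2;*
2. *distillation with slack at most $\eta$ relative to $D_n^\varepsilon$;*
3. *distillation of the fixed number $\min_{\tau\in\mathcal X}D_n^\varepsilon(\tau)$ of ebits, with error at most $\varepsilon+\eta$.*

Letting the family grow with $n$ removes all assumptions on the state. The resulting overhead is optimal.

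**Theorem 4 (Price of ignorance).** *Fix $d\ge2$, $\varepsilon\in(0,1)$ and integers $m_n\ge0$. The following are equivalent.*

1. *There are state-independent LOCC protocols on $n+m_n$ copies whose slack relative to $D_n^\varepsilon$ tends to zero at every state.*
2. *$m_n/\sqrt n\to\infty$.*

In particular, the fixed-error rate $\liminf_n D_n^\varepsilon(\rho)/n$ is universally achievable at error $\varepsilon+o(1)$, whether or not it equals $E_d(\rho)$.

The converse already holds for pure two-qubit states. With $O(\sqrt n)$ extra copies, the parties cannot tell a typical sample of one state from an unlucky sample of a slightly more entangled one. Complete proofs are in the Supplemental Material.

***Discussion.***—For a distillable state, $O(\sqrt n)$ additional copies can stand in for an exact classical description. The selection rule in Theorem 2 is arbitrary, so the reduction is available for other LOCC tasks too. It treats the optimal state-aware protocol as a black box and does not help to find it.

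Two limitations remain. First, our constants grow as a nonzero eigenvalue approaches zero or the state approaches $\mathcal U$, so the convergence in Theorem 4 is pointwise. Second, the converse uses the fact that the error and the announced length are guaranteed separately. If they are merged into one failure probability, our upper bounds still apply, but we do not know whether a smaller overhead suffices.

---

# Supplemental Material

Constants in $O(\cdot)$ depend only on $d$ and $\gamma$. Errors are measured in trace distance. For an operator $H$ on one copy, $H_i$ denotes its action on copy $i$.

## I. Weak interactions from ebits

A *gate* is a unitary $e^{i\theta P\otimes Q}$, where $P$ and $Q$ are Hermitian unitaries in Alice's and Bob's laboratories. We consider finite protocols made of LOCC steps and adaptively chosen gates. Such a protocol has *cost* at most $\Theta$ if the expected sum of the angles $|\theta|$ is at most $\Theta$ on every input.

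A qubit swap is a product of three gates, up to a phase. Hence sending a qubit, or performing any operation on one copy, costs $O(1)$.

Every Hermitian contraction is a convex combination of Hermitian unitaries. By the Trotter formula, $\exp(i\sum_kA_k\otimes B_k)$ with Hermitian $A_k,B_k$ can therefore be approximated arbitrarily well at cost $\sum_k\|A_k\|\|B_k\|$. We absorb these arbitrarily small errors into that of the next lemma, a one-shot form of the construction in Ref. [13].

**Lemma S1.** *A protocol of cost at most $\Theta$, where $\Theta\ge1$, can be simulated with error $\eta$ on every input by LOCC and $O(\Theta/\eta^3)$ ebits.*

*Proof.* Absorb signs into $P$ and truncate the binary expansion of each angle. At error $\eta/4$ and no extra cost, all angles then have the form $2^{-j}$, for finitely many levels $j\ge0$.

A gate of level $0$ needs two ebits. Bob coherently copies the eigenvalue of $Q$ onto a qubit and teleports it to Alice. She applies the gate and returns the qubit, which Bob uncomputes.

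For $\theta=2^{-j}$ with $j\ge1$, the parties use the state $\cos\theta|00\rangle+i\sin\theta|11\rangle$. They apply $P$ and $Q$ controlled on their halves, and measure these in the Hadamard basis. This implements $e^{\pm i\theta P\otimes Q}$, with a known sign that is uniform and independent of the input. They correct a wrong sign by a gate of level $j-1$.

A gate of level $l$ thus calls level $j\le l$ with probability $2^{j-l}$. The expected total number of calls to level $j$ is at most $2^j\Theta$. Prepare in advance the resources for
$$
n_j=\big\lceil 4(j+1)^2\,2^j\,\Theta/\eta\big\rceil
$$
calls to each level $j$. By Markov's inequality, some level runs out with probability at most $\sum_j\eta/(4(j+1)^2)<\eta/2$.

The whole stock is a pure state with entanglement entropy
$$
E=2n_0+\sum_{j\ge1}n_j\,h(\sin^22^{-j})=O(\Theta/\eta),
$$
because $h(\sin^22^{-j})=O(j4^{-j})$. By Markov's inequality again, the squared Schmidt coefficients below $2^{-16E/\eta^2}$ have total weight at most $\eta^2/16$. So the stock is within $\eta/4$ of a state of Schmidt rank at most $2^{16E/\eta^2}$. Alice prepares that state and teleports Bob's part. ∎

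## II. Two inexpensive measurements

**Lemma S2 (Gentle estimation).** *Let $n\ge\mathrm{poly}(1/\eta)$. There is a protocol of cost $O(\sqrt n)$ that outputs a Hermitian matrix $\hat\rho$ and has the following property for every $\rho$. Its joint output is within $\eta$ of an ideal output in which the copies are still in the state $\rho^{\otimes n}$, independent of $\hat\rho$, and*
$$
\Pr\big[\|\hat\rho-\rho\|_1\le R/\sqrt n\big]\ge1-\eta,\qquad R=O(\eta^{-2}).
$$

*Proof.* Fix a basis of $d^4$ Hermitian operators of norm at most one, and treat each element $H$ in turn. Put $\mu=\operatorname{Tr}\rho H$, $\bar H=\frac1n\sum_iH_i$ and $M=\lfloor\eta\sqrt n/d^4\rfloor$.

Alice prepares $M^{-1/2}\sum_{m=0}^{M-1}|m\rangle$. The parties apply $\exp\big(i\sum_m m|m\rangle\langle m|\otimes\bar H\big)$, at cost $O(M)$. If $\Psi$ purifies $\rho^{\otimes n}$, then
$$
\big\|(e^{im\bar H}-e^{im\mu})\Psi\big\|\le m\big\|(\bar H-\mu)\Psi\big\|\le \frac{M}{\sqrt n}\le\frac{\eta}{d^4}.
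$$
So, up to a total error $\eta$, the copies are unchanged and Alice holds $M^{-1/2}\sum_me^{im\mu}|m\rangle$ for each $H$.

A Fourier measurement of this state determines $\mu\in[-1,1]$ to within $k/M$, except with probability $O(1/k)$ [17]. Take $k=O(1/\eta)$ and reconstruct $\hat\rho$ by linear inversion. ∎

The next proof adapts the recursive search of Aaronson and Ambainis [12]. The recursion avoids the factor $\log n$ incurred by sending a full index with each query.

**Lemma S3 (Restoring the support).** *Let $\sigma$ have support projector $\Pi$, let $b\ge1$, and let $n\ge\mathrm{poly}(b/\eta)$. There is a protocol of cost $\mathrm{poly}(b/\eta)\sqrt n$ that, for every $\rho$ with $p:=\operatorname{Tr}(1-\Pi)\rho\le b/n$, maps $\rho^{\otimes n}$ to within $\eta$ of $(\Pi\rho\Pi+p\sigma)^{\otimes n}$.*

*Proof.* Let $P_x$, for $x\in\{0,1\}^n$, be the joint spectral projectors of the operators $(1-\Pi)_i$. Call $i$ *marked* if $x_i=1$. The search below acts on the copies only through the $P_x$, so we may analyse it for fixed $x$.

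**Step 1: elementary operations.** Let $\ell$ be minimal with $16^\ell\ge n$. The parties store an index of $\ell$ hexadecimal digits in the form $|i\rangle_A|i\rangle_B$. They can perform three operations on it.

* The Fourier transform $F_j$ on digit $j$ costs $O(1)$. Bob sends his copy of that digit to Alice and gets it back.
* The operator $\mathsf O$, which flips the sign of marked indices in a prescribed group, costs $O(1)$. Controlled on $i$, Bob swaps his half of copy $i$ into a work register and sends it. Alice applies $2\Pi-1$ to copy $i$ if $i$ is in the group. She returns the register, and Bob undoes the swap.
* The operator $\mathsf S_j$, which flips the sign when digits $1,\dots,j$ all vanish, is local to Alice.

**Step 2: one marked index.** Suppose the group contains exactly one marked index. Define
$$
U_0=1,\qquad V_j=U_{j-1}F_j,\qquad U_j=-V_j\,\mathsf S_j\,V_j^\dagger\,\mathsf O\,V_j .
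$$
The cost of $U_j$ is three times that of $U_{j-1}$ plus $O(1)$, hence $O(3^j)$.

Start with digits $1,\dots,j$ equal to zero and the other digits equal to those of the marked index. Let $a_j$ be the amplitude that $U_j$ produces on that index. Then $a_0=1$, and $V_j$ produces the amplitude $a_{j-1}/4$. Since $U_j$ adds one round of amplitude amplification [18],
$$
a_j=\sin\!\big(3\arcsin(a_{j-1}/4)\big)=\tfrac34a_{j-1}\big(1-a_{j-1}^2/12\big).
$$
Thus $a_j\le(3/4)^j$. As $\sum_{j\ge0}(9/16)^j/12<1/5$, we also have $a_j\ge\frac45(3/4)^j$.

Now amplify $U_\ell$ for $O(1/a_\ell)$ rounds. This finds the marked index with probability at least $1-a_\ell^2\ge1-n^{-1/5}$ [18], at cost $O(4^\ell)=O(\sqrt n)$. The parties check the candidate by measuring $\Pi$ on it, so they never report an unmarked index.

**Step 3: all marked indices.** Assign the copies independently and uniformly to $g$ groups, and search each group. On the input $\rho^{\otimes n}$, two marked indices share a group with probability at most $b^2/(2g)$. The reported string therefore equals $x$ except with probability
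$$
\delta\le b^2/(2g)+g\,n^{-1/5}.
$$

On a purification $\Psi$, the search produces a vector $\sum_{x,y}c(x,y)P_x\Psi\otimes|y\rangle$, where $y$ is the complete record. Deleting the terms with a wrong report changes this vector by $\sqrt\delta$ in norm. The joint state of the copies and the report is therefore within $O(\sqrt\delta)$ of $\sum_xP_x\rho^{\otimes n}P_x\otimes|x\rangle\langle x|$.

Finally, replace each of the at most $g$ reported copies by $\sigma$. Choosing $g=O(b^2/\eta^2)$ completes the proof. ∎

## III. Collective feedback

Fix $\sigma=\sum_{a=1}^r\lambda_a|a\rangle\langle a|$, with all $\lambda_a\ge\gamma$, and let $\Pi$ be its support projector. All one-copy operators in this section act on that support.

For a state $\rho\ge\gamma\Pi/2$, define the inner product
$$
\langle A,B\rangle_\rho=\operatorname{Tr}\big[A^\dagger\rho^{-1/2}B\rho^{-1/2}\big].
$$
In the associated Fock space, the exponential vectors $\mathbf e(Z)=\bigoplus_{k\ge0}Z^{\otimes k}/\sqrt{k!}$ satisfy $\langle\mathbf e(Z),\mathbf e(Z')\rangle=e^{\langle Z,Z'\rangle_\rho}$.

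**Lemma S4 (Sums of tensor powers).** *Consider $O(1)$ operators, not necessarily Hermitian, of the form*
$$
A_j=\rho+\frac{Z_j}{\sqrt n}+O(n^{-1}),\qquad \operatorname{Tr}A_j=1+\frac{b_j}{n}+O(n^{-3/2}),
$$
*where $\operatorname{Tr}Z_j=0$. If the $Z_j$, the $b_j$ and the coefficients $c_j$ are $O(1)$, then*
$$
\Big\|\sum_jc_jA_j^{\otimes n}\Big\|_1\le\Big\|\sum_jc_je^{b_j}\mathbf e(Z_j)\Big\|+O(n^{-1/4}).
$$

*Proof.* For any invertible state $\tau$, Hölder's inequality gives
$$
\|A\|_1^2\le\|\tau^{-1/4}A\tau^{-1/4}\|_2^2=\langle A,A\rangle_\tau. \tag{S1}
$$
We apply this with $\tau=\rho^{\otimes n}$. Since $\langle\rho,B\rangle_\rho=\operatorname{Tr}B$, the state $\rho$ is a unit vector orthogonal to all traceless operators. Moreover, $A_j-(\operatorname{Tr}A_j)\rho=Z_j/\sqrt n+O(n^{-1})$. It follows that
$$
\langle A_j,A_k\rangle_\rho=1+\frac{\bar b_j+b_k+\langle Z_j,Z_k\rangle_\rho}{n}+O(n^{-3/2}).
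$$
Taking $n$th powers, the Gram matrix of the $A_j^{\otimes n}$ equals that of the vectors $e^{b_j}\mathbf e(Z_j)$ up to $O(n^{-1/2})$. ∎

**Lemma S5 (Contraction on the support).** *Let $R\ge1$ and $n\ge\mathrm{poly}(R/\eta)$. There is a protocol of cost $\mathrm{poly}(R/\eta)\sqrt n$ that maps $(\sigma+X/\sqrt n)^{\otimes n}$ to within $\eta$ of $\sigma^{\otimes n}$, for every traceless Hermitian $X=\Pi X\Pi$ with $\|X\|_2\le R$.*

*Proof.* We may assume $r\ge2$. Write $\rho=\sigma+X/\sqrt n$. The assumption on $n$ ensures that $\rho\ge\gamma\Pi/2$. Fix a step size $0<t\le1/R$.

**Step 1: the feedback step.** Consider the $r^2$ observables
$$
|a\rangle\langle a|-\lambda_a\Pi,\qquad H_{ab}=|a\rangle\langle b|+|b\rangle\langle a|,\qquad H'_{ab}=i|a\rangle\langle b|-i|b\rangle\langle a|\qquad(a<b).
$$
Each such $H$ has $\|H\|\le1$ and $\operatorname{Tr}\sigma H=0$. Associate with it the traceless Hermitian operators
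$$
T=\tfrac12(\sigma H+H\sigma),\qquad J=i[H,\sigma],\qquad Y=T+\sigma^{1/2}H\sigma^{1/2}.
$$
One step $\mathcal F$ consists of three operations.

1. Choose $H$ uniformly from the list, and put $S=n^{-1/2}\sum_iH_i$.
2. Measure with the Kraus operators $K_s=\cos(tS/2-s\pi/4)$, where $s=\pm1$.
3. Independently, with probability $q=2t/(\gamma\sqrt n)$, replace each copy by $\sigma-s\gamma Y/2$.

The replacement is a state because $\|Y\|\le2$. For the measurement, Alice prepares a qubit in $|+\rangle$, and the parties apply $e^{\pm itS/2}$ according to whether it is $|0\rangle$ or $|1\rangle$. She then measures it in the basis $(e^{is\pi/4}|0\rangle+e^{-is\pi/4}|1\rangle)/\sqrt2$. The step does not depend on $X$ and has cost $O(t\sqrt n)$.

**Step 2: expansion in tensor powers.** Since $K_s=\frac12\sum_{u=\pm1}e^{-ius\pi/4}e^{iutS/2}$, the output for a given $H$ is
$$
\frac14\sum_{s,u,v=\pm1}e^{-i(u-v)s\pi/4}A_{suv}^{\otimes n},
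$$
where
$$
A_{suv}=(1-q)B_{uv}+q(\operatorname{Tr}B_{uv})\big(\sigma-s\gamma Y/2\big),\qquad B_{uv}=e^{iutH/(2\sqrt n)}\,\rho\, e^{-ivtH/(2\sqrt n)}.
$$
Put $x=\operatorname{Tr}HX$ and $w=\operatorname{Tr}\sigma H^2$. Because $tR\le1$, these operators have the form required by Lemma S4, with
$$
\begin{aligned}
v=u:&\qquad Z=-stY+utJ/2,&& b=0,\\
v=-u:&\qquad Z=-stY+iutT,&& b=iutx-t^2w/2 .
\end{aligned}
$$
The corresponding Fock vector is
$$
\mathbf v_H=\frac14\sum_{s,u=\pm1}\Big[\mathbf e(-stY+utJ/2)-ius\,e^{iutx-t^2w/2}\,\mathbf e(-stY+iutT)\Big].
$$

Expand using $\mathbf e(Z)=1\oplus Z\oplus(Z\otimes Z/\sqrt2)+O(\|Z\|^3)$ and $x=O(R)$. Only terms even in both $s$ and $u$ survive the sum. We obtain
$$
\mathbf v_H=1\ \oplus\ (-t^2xY)\ \oplus\ \frac{t^2}{\sqrt2}\,Q_H\ +\ O(t^3R^3), \tag{S2}
$$
where
$$
Q_H=Y\otimes Y+\tfrac14J\otimes J-Y\otimes T-T\otimes Y .
$$

**Step 3: the correlations cancel.** For diagonal $H$ we have $J=0$ and $Y=2T$, so $Q_H=0$.

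For $a<b$, put $m=(\lambda_a+\lambda_b)/2$ and $y=m+\sqrt{\lambda_a\lambda_b}$. Both $H=H_{ab}$ and $H=H'_{ab}$ have $T=mH$ and $Y=yH$. Their operators $J$ are $(\lambda_b-\lambda_a)H'_{ab}$ and $-(\lambda_b-\lambda_a)H_{ab}$, respectively. Hence
$$
Q_{H_{ab}}+Q_{H'_{ab}}=\Big(y^2-2ym+\tfrac14(\lambda_a-\lambda_b)^2\Big)\big(H_{ab}\otimes H_{ab}+H'_{ab}\otimes H'_{ab}\big).
$$
The scalar factor equals $(y-m)^2-\lambda_a\lambda_b=0$. Therefore $\sum_HQ_H=0$.

**Step 4: the drift contracts.** On traceless Hermitian operators, define $\mathcal GX=\sum_H\operatorname{Tr}(HX)\,Y_H$, where $Y_H$ is the operator $Y$ associated with $H$.

On the span of $H_{ab}$ and $H'_{ab}$, the map $\mathcal G$ is multiplication by $2y\in[4\gamma,2]$. On diagonal operators, viewed as vectors $\xi$ with zero sum, it is the symmetric matrix $2(\operatorname{diag}\lambda-\lambda\lambda^{\mathsf T})$. Its quadratic form there is
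$$
2\min_{c\in\mathbb R}\sum_a\lambda_a(\xi_a-c)^2\in\big[\,2\gamma\|\xi\|^2,\ 2\|\xi\|^2\,\big].
$$
So $\mathcal G$ is self-adjoint for the Hilbert–Schmidt product, with spectrum in $[2\gamma,2]$. Consequently $X^+:=X-t^2\mathcal GX/r^2$ satisfies
$$
\|X^+\|_2\le(1-2\gamma t^2/r^2)\,\|X\|_2. \tag{S3}
$$

By (S2) and Step 3, the average of the vectors $\mathbf v_H$ is $\mathbf e(X^+-X)+O(t^3R^3)$. The vector $\mathbf e(X^+-X)$ is the one that Lemma S4 associates with $\sigma+X^+/\sqrt n$. That lemma now gives
$$
\Big\|\mathcal F\big((\sigma+X/\sqrt n)^{\otimes n}\big)-(\sigma+X^+/\sqrt n)^{\otimes n}\Big\|_1=O\big(t^3R^3+n^{-1/4}\big). \tag{S4}
$$

**Step 5: iteration.** Let $\delta=\eta\sqrt\gamma/2$, and apply $\mathcal F$ a total of
$$
k=\Big\lceil\frac{r^2}{2\gamma t^2}\ln\frac R\delta\Big\rceil
$$
times. By (S3), all iterates of $X$ have norm at most $R$, and the last one satisfies $\|X_k\|_2\le\delta$. Channels contract the trace norm, so the errors (S4) add up to
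$$
O\big(tR^3\ln(R/\delta)+k\,n^{-1/4}\big).
$$
This is at most $\eta$ when $t$ is a sufficiently small constant multiple of $\eta/(R^3\ln(R/\delta))$ and $n\ge\mathrm{poly}(R/\eta)$.

Finally, (S1) with $\tau=\sigma^{\otimes n}$ gives
$$
\big\|(\sigma+X_k/\sqrt n)^{\otimes n}-\sigma^{\otimes n}\big\|_1^2\le e^{\delta^2/\gamma}-1\le\eta^2 .
$$
The total trace distance is thus at most $\eta$. The total cost is $O(kt\sqrt n)=\mathrm{poly}(R/\eta)\sqrt n$. ∎

## IV. Proofs of Lemma 1 and Theorem 2 of the main text

*Proof of Lemma 1.* If $n\le\mathrm{poly}(R/\eta)$, Alice prepares $\sigma^{\otimes n}$ and teleports Bob's part. This takes $n\lceil\log d\rceil\le\mathrm{poly}(R/\eta)\sqrt n$ ebits. We may therefore assume that $n$ exceeds the polynomial thresholds needed below.

Let $\Pi$ be the support projector of $\sigma$. Since $\rho\in\mathcal S_\gamma$, we have $\rho\le\rho^2/\gamma$. Hence
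$$
p=\operatorname{Tr}(1-\Pi)\rho\le\frac1\gamma\big\|(1-\Pi)(\rho-\sigma)\big\|_2^2\le\frac{R^2}{\gamma n}.
$$
Apply Lemma S3 with $b=R^2/\gamma$. The resulting one-copy state is
$$
\Pi\rho\Pi+p\sigma=\sigma+\Pi(\rho-\sigma)\Pi+p\sigma=:\sigma+X/\sqrt n .
$$
Here $X$ is traceless and supported on $\Pi$, and $\|X\|_2\le R+R^2/(\gamma\sqrt n)\le2R$.

Next apply Lemma S5, and implement the combined protocol by Lemma S1. Allowing error $\eta/3$ in each of the three lemmas proves the claim. ∎

*Proof of Theorem 2.* If $n\le\mathrm{poly}(1/\eta)$, announce $\mathcal C=\mathcal X$ and prepare $\sigma^{\otimes n}$ by teleportation. Both polynomial bounds then hold.

Otherwise put $\eta'=\eta/8$. Run the protocol of Lemma S2 through Lemma S1, each with parameter $\eta'$, and announce
$$
\mathcal C=\{\tau\in\mathcal X:\ \|\tau-\hat\rho\|_1\le R/\sqrt n\}.
$$
If this set is empty, announce a fixed singleton in $\mathcal X$. The actual output is within $2\eta'$ of the ideal one, so $\rho\in\mathcal C$ except with probability $3\eta'$.

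In the second stage, apply Lemma 1 to the selected $\sigma$, with radius parameter $2R$ and error $3\eta'$. Lemma 1 applies to the ideal first-stage output whenever $\rho\in\mathcal C$. The final joint state of the estimate and the copies is therefore within $2\eta'+\eta'+3\eta'$ of
$$
\sum_{\hat\rho}p_{\rm ideal}(\hat\rho)\,|\hat\rho\rangle\langle\hat\rho|\otimes\sigma(\hat\rho)^{\otimes n}.
$$
Replacing $p_{\rm ideal}$ by the actual distribution adds at most $2\eta'$. The resulting trace distance is exactly $\mathbb E\,\frac12\|\omega-\sigma^{\otimes n}\|_1$, which is thus at most $\eta$. ∎

## V. Proof of Theorem 3 of the main text

Theorem 2 with error $\eta/2$ needs at most $C_0\sqrt n$ ebits, with $C_0$ independent of $n$. By (F1), there are $C$ and $n_0$ such that, for $n\ge n_0$, these ebits can be distilled from $\lceil C\sqrt n\rceil$ copies with error at most $\eta/4$, uniformly on $\mathcal X$. Using the approximate ebits changes each guarantee by at most $\eta/2$. This proves the first claim.

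The function $D_n^\varepsilon$ takes finitely many values, so the parties can select a maximizer $\sigma$ of it on $\mathcal C$. After the second stage, they run an optimal protocol for $\sigma^{\otimes n}$ and announce $L=D_n^\varepsilon(\sigma)$. Contractivity and convexity of the trace distance bound the average error by $\varepsilon+\eta$. Whenever $\rho\in\mathcal C$ we have $L\ge D_n^\varepsilon(\rho)$. This proves the second claim.

Since $\sigma\in\mathcal X$ always, $L$ is never smaller than $\min_{\tau\in\mathcal X}D_n^\varepsilon(\tau)$. Discarding the surplus pairs proves the third claim. ∎

## VI. Proof of Theorem 4 of the main text

**Achievability.** Suppose that $m_n/\sqrt n\to\infty$. Let $\mathcal X_j$ be the set of states in $\mathcal S_{1/j}$ at trace distance at least $1/j$ from $\mathcal U$. These compact sets increase with $j$ and are nonempty for large $j$. By (F1), they exhaust the distillable states.

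Let $C_j$ be the constant of Theorem 3 for $\mathcal X_j$ and $\eta=1/j$. By (F2), a number $k_j$ of copies, independent of $n$, suffices to distinguish $\mathcal X_j$ from $\mathcal U$ with error probability at most $1/j$. Choose $j=j(n)\to\infty$ so slowly that, for all large $n$, Theorem 3 applies and $m_n\ge k_j+\lceil C_j\sqrt n\rceil$.

The parties first run this test. If it indicates $\mathcal X_j$, they use the second protocol of Theorem 3. Otherwise they announce $L_0=\lfloor-\log(1-\varepsilon)\rfloor$ and prepare the separable isotropic state of (F3), whose error is $1-2^{-L_0}\le\varepsilon$.

A distillable state lies in $\mathcal X_{j(n)}$ for all large $n$, and its slack is then at most $2/j(n)$. For $\rho\in\mathcal U$, fact (F3) shows that every LOCC output on $L$ pairs has error at least $1-2^{-L}$. Hence $D_n^\varepsilon(\rho)=L_0$, and the slack is at most $1/j(n)$.

**Converse.** Suppose that the slack tends to zero at every state, and that $m_n\le C\sqrt n$ along a subsequence. We work with large $n$ in that subsequence and put $N=n+m_n\le2n$. Consider the states
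$$
|\psi_{\theta,\varphi}\rangle=\sqrt\theta\,|00\rangle+e^{i\varphi}\sqrt{1-\theta}\,|11\rangle,\qquad\theta\in I=[\tfrac18,\tfrac38].
$$
On $I$ we have $\frac12<h'<3$.

Let $\mathbb P_\theta$ be the law of the announced number $L$ when $\varphi$ is uniformly distributed. Averaging $\psi_{\theta,\varphi}^{\otimes N}$ over $\varphi$ gives $\sum_k\mathrm{Bin}_{N,\theta}(k)\,\Psi_k$. Here $\Psi_k$ is maximally entangled of Schmidt rank $\binom Nk$ and does not depend on $\theta$. Thus $\mathbb P_\theta$ is obtained from the binomial law by a classical channel independent of $\theta$.

**Step 1: the benchmark is large.** Measuring the type $k$ of $n$ copies leaves a maximally entangled state of rank $\binom nk\ge2^{nh(k/n)}/(n+1)$ [19]. By Chebyshev's inequality, there is $a>0$, depending only on $\varepsilon$, such that $D_n^\varepsilon(\psi_{\theta,\varphi})\ge nh(\theta)-a\sqrt n$ on $I$. Define
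$$
\beta_n(\theta)=\mathbb P_\theta\big[L<nh(\theta)-a\sqrt n\big].
$$
Let $\alpha_n(\theta)$ be the average over $\varphi$ of the positive part of the protocol's error minus $\varepsilon$. By the hypothesis and dominated convergence, $\alpha_n$ and $\beta_n$ tend to zero at every $\theta\in I$.

**Step 2: the protocol must often announce a moderate number.** Put $\delta=(1-\varepsilon)/4$. Concavity of $h$ gives $\log\binom Nk\le Nh(\theta)+3|k-N\theta|$. So there is $b>0$, depending only on $\varepsilon$ and $C$, such that
$$
\log\tbinom Nk\le nh(\theta)+b\sqrt n
$$
with probability at least $1-\delta$.

Let $E_\theta$ be the event $L\le nh(\theta)+(b+1)\sqrt n$. No branch of an LOCC protocol increases the Schmidt rank. For the values of $k$ just described, an output outside $E_\theta$ therefore has overlap at most $2^{-\sqrt n}$ with $\Phi^{\otimes L}$.

The mean overlap is linear in the input and is at least one minus the average error. Hence
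$$
1-\varepsilon-\alpha_n(\theta)\le\mathbb P_\theta(E_\theta)+\delta+2^{-\sqrt n}.
$$
For large $n$, this gives $\mathbb P_\theta(E_\theta)\ge2\delta-\alpha_n(\theta)$.

**Step 3: change of measure.** For $\theta\in[\frac18,\frac14]$, let $\theta'=\theta+\kappa/\sqrt n$ with $\kappa=2(a+b+2)$. Then $\theta'\in I$ for large $n$, and
$$
nh(\theta')-a\sqrt n\ge nh(\theta)+(b+2)\sqrt n .
$$
It follows that $\mathbb P_{\theta'}(E_\theta)\le\beta_n(\theta')$. The Cauchy–Schwarz inequality, applied to the two binomial laws, gives
$$
\mathbb P_\theta(E_\theta)^2\le\Big(1+\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\Big)^{N}\mathbb P_{\theta'}(E_\theta)\le e^{20\kappa^2}\beta_n(\theta').
$$
Combining this with Step 2, we find
$$
2\delta\le\alpha_n(\theta)+e^{10\kappa^2}\sqrt{\beta_n\big(\theta+\kappa/\sqrt n\big)} .
$$
As in Bahadur's treatment of superefficiency [20], we remove the moving argument by integrating over $\theta\in[\frac18,\frac14]$:
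$$
\frac\delta4\le\int_I\alpha_n(\theta)\,d\theta+e^{10\kappa^2}\int_I\sqrt{\beta_n(\theta)}\,d\theta .
$$
The right-hand side tends to zero by dominated convergence, which is a contradiction. Therefore $m_n/\sqrt n\to\infty$. ∎
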